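# Convergence of the Spacey Random Surfer: a Sharp Threshold, the Power Method, and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spacey random surfer is a reinforced random walk built from an order-$m$ stochastic hypermatrix, $m\ge3$, and a damping parameter $\alpha$. Benson, Gleich, and Lim showed that its occupation vector converges when $\alpha<1/(m-1)$. We extend this to $\alpha\le 1/(m-1)$ and find the worst-case rates, with the sharp exponent below the threshold and the sharp constant at it. For every $\alpha\in(1/(m-1),1)$, we construct a surfer with positive transition probabilities whose occupation vector almost surely diverges, although the power method converges to the same vector from every start. For every rational $\alpha$ in this range, we prove that almost sure convergence is undecidable, even with a bounded number of states and a promise that the power method converges in this way. The last two results disprove one conjecture of those authors and prove another.

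## 1. Spacey random walks, tensor eigenvectors, and convergence

For a Markov chain with positive transition probabilities, one can find the stationary distribution either by running the power method or by counting visits along a trajectory. Both procedures converge, and their limits agree.

Benson, Gleich, and Lim [3] introduced the *spacey random walk* to give tensor eigenvectors a similar meaning. The walker follows a higher-order Markov chain, but replaces its earlier states with random draws from its history. If the visit frequencies converge, their limit is a $z$ eigenvector of the transition hypermatrix. The *spacey random surfer* takes such a step with probability $\alpha$ and teleports otherwise.

The convergence theorem of [3, Section 5.3] says that the frequencies of an order-$m$ surfer converge when $\alpha<1/(m-1)$. Gleich, Lim, and Yu [9] had found the same condition for the power method. For $m=3$, Fasino and Tudisco [8] proved convergence of a class of iterations modeling the walk when two ergodicity coefficients sum to less than one, and the eigenvector is known to remain unique at $\alpha=1/2$ [14]. The discussion in [3] makes two conjectures about the general case. The first is that convergence of the power method forces convergence of the walk's dynamical system. The second is that convergence of the occupation vector is undecidable.

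We prove the following for every $m\ge3$.

- **Up to the threshold** (Section 3). Every surfer with $\alpha\le1/(m-1)$ converges almost surely. At equality, the $1$-norm error after $n$ steps is at most $(4/(m-1)+o(1))/\log n$, and this constant is sharp.
- **Beyond the threshold** (Section 5). For every $\alpha\in(1/(m-1),1)$, some surfer on 493 states has a globally convergent power method, while the walk almost surely diverges and so does almost every solution of the dynamical system. The first conjecture is therefore false.
- **Undecidability** (Section 6). For every rational $\alpha\in(1/(m-1),1)$, no algorithm decides almost sure convergence, even among surfers of bounded size with a globally convergent power method. This proves the second conjecture.

Benaïm [2] gave nonconvergent examples for a different class of vertex-reinforced walks. Undecidability is known for reachability in replicator dynamics [1] and for stability of polynomial vector fields [12, 18]. Those results concern deterministic systems, and we do not use them. Here the computation has to survive sampling noise and frequent teleportation, and it has to be hidden from the power method.

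## 2. The process and its dynamical system

Let $\Delta_N$ be the set of probability vectors in $\mathbb R^N$, and let $\|\cdot\|$ be the $1$-norm. A stochastic hypermatrix $P$ of order $m$ has columns $P_{\bullet j_1\cdots j_{m-1}}\in\Delta_N$. The occupation vector of the walk $X(0),X(1),\dots$ is
$$w(n)=\frac1{n+N}\Bigl(\mathbf 1+\sum_{j=1}^n e_{X(j)}\Bigr).$$
At time $n$ the walker *recalls* $m-2$ independent states $Y_1,\dots,Y_{m-2}$ from $w(n)$. It then draws $X(n+1)$ from $P_{\bullet X(n)Y_1\cdots Y_{m-2}}$. The surfer with data $(\alpha,P,v)$, where $0<\alpha<1$ and $v\in\Delta_N$, is the walk whose hypermatrix has columns $\alpha P_{\bullet j_1\cdots j_{m-1}}+(1-\alpha)v$.

Let $M(x)$ be the transition matrix obtained by recalling states from a fixed vector $x$, and let $\pi(x)$ be its stationary distribution. The dynamical system and the power method are
$$x'=F(x):=\pi(x)-x,\qquad x_{k+1}=M(x_k)x_k. \tag{2.1}$$
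They have the same fixed points, which we call *stationary vectors*. The power method is *globally convergent* if it converges to the same vector from every $x_0\in\Delta_N$.

### 2.1. Tracking the walk

Let $\tau_j$ be the largest total variation distance between two columns of the walk's hypermatrix whose indices differ only in position $j$. Position 1 holds the current state. For $m=3$ these are the two coefficients of [8], and for a surfer each $\tau_j\le\alpha$. We always assume $\tau_1<1$, so that $\pi$ is well defined and smooth.

The next lemma is a quantitative form of Benaïm's argument [2], based on the Poisson equation. Given $n_0$, put $t_0=\log(n_0+N)$ and $W(t)=w(\lfloor e^t\rfloor-N)$. Define a curve $Z$ in $\Delta_N$ by
$$Z'=\pi(W)-Z,\qquad Z(t_0)=w(n_0).$$

**Lemma 2.1.** *Let $0<\theta<1/2$. Almost surely,*
$$\|W-Z\|+\|Z'-F(Z)\|=O(e^{-\theta t}). \tag{2.2}$$
*If $n_0$ is large enough, then given any history up to time $n_0$, with probability at least $1/2$ the left side is at most $e^{-\theta t}$ for all $t\ge t_0$.*

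*Proof.* The matrix $S(x)=\sum_{j\ge0}(M(x)^j-\pi(x)\mathbf 1^T)$ is smooth in $x$ and satisfies $S(I-M)=I-\pi\mathbf 1^T$. Evaluating both matrices at $w(n)$, set
$$\xi_{n+1}=S\,(e_{X(n+1)}-Me_{X(n)}),\qquad \zeta_n=SMe_{X(n)}.$$
The $\xi_n$ are bounded martingale differences, and
$$e_{X(n+1)}-\pi(w(n))=\xi_{n+1}+\zeta_n-\zeta_{n+1}+O(1/n). \tag{2.3}$$
Integrating $(e^tZ)'=e^t\pi(W)$ up to $e^t=n+N$ gives
$$e^t(W-Z)=\sum_{j=n_0}^{n-1}\bigl(e_{X(j+1)}-\pi(w(j))\bigr)=\sum_{j=n_0}^{n-1}\xi_{j+1}+O(\log n).$$
Take $\theta<\theta'<1/2$. By Azuma's inequality, the last sum has norm above $n^{1-\theta'}$ with conditional probability at most $C\exp(-cn^{1-2\theta'})$, which is summable in $n$. Between these times $Z$ moves by $O(e^{-t})$. Since $Z'-F(Z)=\pi(W)-\pi(Z)$, both claims follow. ∎

A *complete orbit* is a solution defined for all real times. By (2.2) and the Arzelà–Ascoli theorem, the limit set of $Z$ is a compact union of complete orbits of $F$. Each of them satisfies
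$$x(t)=\int_0^\infty e^{-s}\pi(x(t-s))\,ds. \tag{2.4}$$

### 2.2. Unstable stationary vectors

We use the following case of a theorem of Raimond and Tarrès [16, Theorem 2.2.4], which builds on [7, 15]. Suppose that an adapted sequence satisfies
$$u_{n+1}=u_n+\frac{F(u_n)+\xi_{n+1}+O(1/n)}{n+N+1},$$
where the $\xi_n$ are bounded martingale differences with uniformly positive definite conditional covariances. If $F$ is $C^2$ near a zero $x^*$ and $DF(x^*)$ has an eigenvalue with positive real part, then $\Pr(u_n\to x^*)=0$.

**Lemma 2.2.** *Suppose that the walk's hypermatrix is positive and $x^*$ is stationary. If $DF(x^*)$ has an eigenvalue with positive real part on $\mathbf 1^\perp$, then $\Pr(w(n)\to x^*)=0$.*

*Proof.* By (2.3), $u_n=w(n)+\zeta_n/(n+N)$ satisfies the recursion above in the affine hull of $\Delta_N$, after a smooth extension of $F$. Positivity bounds the conditional covariance of $e_{X(n+1)}$ below on $\mathbf 1^\perp$. On this space $S$ has the bounded inverse $I-M$, so the covariance of $\xi_{n+1}$ is also bounded below. ∎

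## 3. Dynamics up to the threshold

We first allow equality in the coefficient condition, for any order. The argument follows the classical theory of nonexpansive iterations [10]; see [4, 6] for related stochastic results.

**Proposition 3.1.** *If $\tau_1<1$ and $\tau_1+\dots+\tau_{m-1}\le1$, then $w(n)$ converges almost surely to a possibly random stationary vector.*

*Proof.* Changing the arguments of the hypermatrix one at a time gives
$$\|\pi(x)-\pi(\tilde x)\|\le\tau_1\|\pi(x)-\pi(\tilde x)\|+(\tau_2+\dots+\tau_{m-1})\|x-\tilde x\|.$$
Thus $\pi$ is nonexpansive.

Let $c$ be the maximum of $\|F\|$ on the limit set of $Z$, attained at time $0$ on a complete orbit $x(t)$ in that set. The function $k(t)=\frac d{dt}\pi(x(t))$ has norm at most $c$, and (2.4) gives $x'(t)=\int_0^\infty e^{-s}k(t-s)\,ds$. Choose a functional $\ell$ of norm one with $\ell(x'(0))=c$. Then $\ell(k(t))=c$ for all $t\le0$, and hence $\ell(x'(t))=c$ for all $t\le0$. Boundedness forces $c=0$.

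Any limit point $\bar x$ is therefore stationary. The right derivative of $\|Z-\bar x\|$ is at most
$$\|\pi(Z)-\bar x\|-\|Z-\bar x\|+O(e^{-\theta t})\le O(e^{-\theta t}). \tag{3.1}$$
This bound is integrable, so $Z\to\bar x$. ∎

For surfers, the rate is governed by the function
$$g(p)=\frac{\alpha\,(1-(1-p)^{m-2})}{1-\alpha(1-p)^{m-2}},\qquad g'(0)=1-\gamma,\qquad \gamma=\frac{1-(m-1)\alpha}{1-\alpha}.$$
It is increasing and strictly concave on $[0,1]$. Consider, for example, the surfer on $\{0,1\}$ that teleports to $0$ and otherwise moves to $1$ exactly when its current state or a recalled state is $1$. It has $\pi_1(x)=g(x_1)$. We call it the *two-state example*.

**Theorem 3.2.** *If $\alpha\le1/(m-1)$, every surfer has a unique stationary vector $x^*$, and almost surely*
$$\|w(n)-x^*\|\le\begin{cases}\bigl(\frac4{m-1}+o(1)\bigr)/\log n,&\gamma=0,\\ O(n^{-\gamma}),&0<\gamma<1/2,\\ n^{-1/2+o(1)},&\gamma\ge1/2.\end{cases}$$
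*For each $m$ and $\alpha$, the constant in the first case and the exponents in the others are optimal.*

*Proof.* A stationary vector $x^*$ exists by Brouwer's theorem. Put $\delta=\|x-x^*\|/2$ and $\varepsilon=\|\pi(x)-x^*\|/2$. Couple $\pi(x)\otimes x^{\otimes(m-2)}$ with $(x^*)^{\otimes(m-1)}$ optimally and independently in each factor, and take one step. This yields
$$\varepsilon\le\alpha\bigl(1-(1-\varepsilon)(1-\delta)^{m-2}\bigr),$$
that is, $\varepsilon\le g(\delta)$. Since $g(\delta)<\delta$ for $\delta>0$, the stationary vector is unique. Proposition 3.1 gives convergence. By (3.1), $\delta(t)=\|Z(t)-x^*\|/2$ satisfies
$$\delta'\le g(\delta)-\delta+Ce^{-\theta t}\qquad\text{for each }\theta<1/2.$$
For $\gamma>0$, the stated bounds follow from $g(\delta)-\delta\le-\gamma\delta$.

For $\gamma=0$ we have $g(\delta)-\delta=-\frac{m-1}2\delta^2+O(\delta^3)$. The function
$$\ell_c(t)=\frac{c}{t-t_1+c/\delta_0}$$
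starts at $\delta_0$ at time $t_1$ and solves $\ell_c'=-\ell_c^2/c$. If $c>2/(m-1)$, it is a strict supersolution for small $\delta_0$ and then large $t_1$. Since $\delta(t)\to0$, comparison gives $\limsup t\delta(t)\le2/(m-1)$.

For optimality, take the two-state example, where $x^*=e_0$. Fix a large $n_0$. By Lemma 2.1, with positive probability $\delta(t_0)\ge1/2$ and $\delta'\ge g(\delta)-\delta-e^{-\theta t}$ for all $t\ge t_0$. Take $\delta_0$ small before choosing $n_0$. If $\gamma=0$ and $c<2/(m-1)$, then $\ell_c$ with $t_1=t_0$ is a subsolution. If $0<\gamma<\theta<1/2$ and $0<\nu<\min(\gamma,\theta-\gamma)$, a subsolution is
$$\tfrac12\delta_0e^{-\gamma(t-t_0)}\bigl(1+e^{-\nu(t-t_0)}\bigr).$$
These give matching lower bounds with positive probability. Finally, independent fair coin flips form a surfer for every $\alpha$, so the exponent $1/2$ cannot be improved. ∎

The inequality $\varepsilon\le g(\delta)$ also shows that forward Euler, with any fixed step in $(0,1]$, converges throughout the range $\alpha\le1/(m-1)$.

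## 4. A programmable surfer

From now on $1/(m-1)<\alpha<1$, so $g$ has a unique positive fixed point $p^*<1$. We refine state $1$ of the two-state example so that it carries a label and computes with recalled labels. Realizing polynomials by sampling is familiar from Bernoulli factories [11] and population protocols [5]. We also add a *tag*, which is antisymmetric in the current and recalled states. The power method gives these two states the same distribution, so there the tag averages to zero.

### 4.1. The construction

Fix a finite label set $L$, a tag set $\{\pm1\}^{d_0}$, and a map $B:L\to[-1,1]^{d_0}$, extended linearly to $\mathbb R^L$. A *word* has length $D$ and consists of a fixed number of tags followed by at least one label. A *rule* $\Phi$ maps words to probability vectors on $L$ and is affine in each tag.

There is one *idle* state $0$. An *active* state consists of a label, a tag, and a register. The register holds either a proper prefix of a word or the symbol $*$. With $Y_1$ the first recalled state, the hypermatrix $P$ acts as follows.

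1. From $0$, stay idle if all recalled states are idle. Otherwise become active, with an empty register and the label of the first active recalled state.
2. From an active state with register $*$, keep the label and the register.
3. From any other active state, set the register to $*$ if $Y_1$ is idle. Otherwise append the tag or label of $Y_1$, as the next position requires. If this completes the word, draw a new label from $\Phi$ and set the register to $*$.
4. Whenever the new state is active, draw a fresh tag with independent coordinates. Its mean is $(B(\ell)-B(\ell'))/2$ if the current state and $Y_1$ are both active, with labels $\ell$ and $\ell'$. Its mean is zero otherwise.

Teleportation goes to $0$ with probability $1-\eta$. With probability $\eta$ it goes to an active state with a designated label $\circ$, register $*$, and a uniform tag.

For a vector $x$, let $p$ be its active mass. Conditionally on being active, let $y$ be the label distribution and $\sigma$ the mean tag. The matrix $M(x)$ depends only on $p$ and the joint conditional law of label and tag. Write $f(y,\sigma)$ for the mean of $\Phi$ on independent tags of mean $\sigma$ and labels of law $y$.

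### 4.2. The two dynamics

**Lemma 4.1.** *Put $g_\eta=(1-\eta)g+\eta$ and $A(p)=(1-\eta)g(p)(\alpha p)^D$. Where $p>0$, the system $x'=F(x)$ gives*
$$\begin{aligned}p'&=g_\eta(p)-p,\\ p\,y'&=V:=A(p)\,(f(y,\sigma)-y)+\eta\,(e_\circ-y),\\ p\,\sigma'&=\tfrac12\alpha p\,BV-g_\eta(p)\,\sigma.\end{aligned}\tag{4.1}$$

*Proof.* Run $M(x)$ in stationarity and condition on the destination of the last teleportation. With probability $\eta$ it had label $\circ$ and register $*$, and the label is still $\circ$. Otherwise the chain is active with probability $g(p)$, as in the two-state example. In that event its first label had law $y$. That label has been replaced exactly when at least $D$ further steps have occurred and the first $D$ of them found $Y_1$ active. This has conditional probability $(\alpha p)^D$.

Thus $\pi(x)$ has active mass $g_\eta(p)$ and label masses $g_\eta(p)y+V$. By step 4, its unnormalized mean tag is $\frac12\alpha p\,BV$. Differentiating $p$, $py$, and $p\sigma$, which are linear in $x$, gives (4.1). ∎

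Every limit point of the power method lies on a two-sided orbit $(x_k)_{k\in\mathbb Z}$. For global convergence, it therefore suffices to show that there is only one such orbit. We regard the $x_k$ as the marginals of a Markov chain that recalls independent states from $x_k$ at step $k$.

**Lemma 4.2.** *Suppose that each step follows $P$ with probability $\alpha'<1$ and otherwise jumps to a fixed distribution with uniform tags. Let $c>0$ be the probability of a jump to an active state. On every two-sided orbit of the power method, $\sigma_k=0$ and $p_k$ is the unique fixed point of*
$$\varphi(p)=\alpha'\bigl(1-(1-p)^{m-1}\bigr)+c.$$

*Proof.* The current state and $Y_1$ are exchangeable, so the mean in step 4 averages to zero. Also $p_{k+1}=\varphi(p_k)$. The map $\varphi$ is increasing and concave with $\varphi(0)>0$, so it has one fixed point in $[0,1]$. The iterates of $0$ and of $1$ converge to this point and bound every $p_k$ from below and above. ∎

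## 5. Divergence with a convergent power method

We now feed the tag back into the labels. The feedback destabilizes the dynamical system and vanishes in the power method.

**Theorem 5.1.** *For every $m\ge3$ and $\alpha\in(1/(m-1),1)$, there is a surfer on 493 states, with positive hypermatrix and positive teleportation vector, such that:*

1. *the power method is globally convergent;*
2. *the occupation vector almost surely fails to converge;*
3. *the solution of $x'=F(x)$ fails to converge from Lebesgue-almost every initial vector.*

*Proof.* Take $L=\{1,2,3\}$, $d_0=1$, and $\eta=0$. Put
$$a(y)=y_1-y_3,\quad b(y)=By=y_2-y_3,\quad u_a=\tfrac13(2,-1,-1),\quad u_b=\tfrac13(-1,2,-1).$$
Words consist of one tag $\iota$ and four labels, and the rule is
$$\Phi=\tfrac13(e_{l_1}+e_{l_2}+e_{l_3})+\tfrac13\mathbf 1_{\{(l_1,l_2,l_3)=(1,2,3)\}}\bigl(\iota\,u_a+a(e_{l_4})\,u_b\bigr).$$
This is a probability vector, and $f-y=\frac13y_1y_2y_3(\sigma u_a+au_b)$. There are $(1+2+6+18+54)+1=82$ registers, and hence $6\cdot82+1=493$ states.

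Linearize (4.1) at $p=p^*$ and $a=b=\sigma=0$. With $c=(\alpha p^*)^5/81$, we obtain the closed pair
$$a'=c\,\sigma,\qquad \sigma'=\tfrac12\alpha p^*c\,a-\sigma.$$
Its determinant is negative, so it has a positive eigenvalue. The map $x\mapsto(a,\sigma)$ has surjective derivative. Hence $DF$ has this eigenvalue at any stationary vector with these coordinates.

Now mix $v$ and every column of $P$ with the uniform distribution on all states, using weight $\epsilon>0$. Lemma 4.2 applies with $\alpha'=\alpha(1-\epsilon)$. On a two-sided orbit, $p_k=p_\epsilon$ and $\sigma_k=0$.

Let $a^*=\sup_k|a(y_k)|$, and suppose that the chain is active at a given time. Condition on the time of its last jump, the type of the landing state (idle, register $*$, or register of a given length), and which later recalled states were active. The present label is then uniform, or has some law $y_j$, or is drawn from $\Phi$ on independent entries. Each such entry is uniform or was recalled from some $x_j$. The tag entry has mean zero, so in every case the conditional mean of $a$ is at most $a^*$ in absolute value.

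With conditional probability at least some $c'>0$, the last step was itself a jump, and then this mean is zero. Therefore $a^*\le(1-c')a^*$, so $a^*=0$. The same argument now gives $b(y_k)=0$. Thus every $y_k$ is uniform.

The current state's own tag never affects a transition. After discarding it, we have a Markov chain whose transition matrix depends only on $(p_k,y_k,\sigma_k)$. This matrix is constant, and the jumps make it a strict contraction, so the marginal is its stationary law. That law and $(p_k,y_k)$ determine the next joint law of label and tag, because the step that records a tag does not change the label. Hence $M(x_k)$ is a fixed matrix, independent of the orbit, and $x_k$ is its stationary distribution $x_\epsilon^*$. This proves part 1.

As $\epsilon\to0$, the map $\varphi$ tends uniformly to $\alpha(1-(1-p)^{m-1})$. This limit lies above the diagonal on $(0,p^*)$ and below it on $(p^*,1]$, so $p_\epsilon\to p^*$. Along a subsequence, $x_\epsilon^*$ tends to a stationary vector of the kind linearized above. By continuity, $DF(x_\epsilon^*)$ has an eigenvalue with positive real part for some $\epsilon>0$. Fix this $\epsilon$.

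The only possible limit of the walk or of a solution is $x_\epsilon^*$. Lemma 2.2 gives part 2. A convergent solution eventually lies in a local center-stable manifold of positive codimension. The preimages of this manifold at integer times form a null set, which gives part 3. ∎

## 6. Undecidability

We reduce from Hilbert's tenth problem. There are fixed $k$ and $d$ for which no algorithm decides whether an integer polynomial $Q$ in $k$ variables, of degree at most $d$, has a zero in positive integers [13]. Call $Q$ *solvable* if it has one.

### 6.1. Detecting integers by resonance

Testing real numbers for integrality by analytic means goes back to Richardson [17]. Our test drives $k$ oscillators with a signal containing every positive integer frequency. The driver is sustained only if all of them resonate and $Q$ nearly vanishes at their frequencies.

Put $K=3k+4$ and $\psi(u)=u_1\cdots u_K$.

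**Lemma 6.1.** *From $Q$ one can compute a polynomial map $h:\Delta_K\to\mathbf 1^\perp$, of degree bounded in terms of $k$ and $d$, and a linear map $z:\mathbb R^K\to\mathbb C$ with $|z|\le1$ on $\Delta_K$. Both have rational coefficients. The following hold for piecewise $C^1$ curves in $\Delta_K$ satisfying*
$$u'=\rho(t)\psi(u)h(u)+E(t),\qquad t\ge t_0,$$
*with $\rho$ positive and bounded.*

1. *If $Q$ is not solvable and $E$ decays exponentially, then $u$ converges.*
2. *If $Q$ is solvable, there are $u^0\in\Delta_K$, $c>0$, and a compact set $\mathcal C$ on which $\psi(u)\,z(h(u))\ne0$, such that $u$ stays in $\mathcal C$ whenever $\|u(t_0)-u^0\|\le c$, $\int\|E\|\le c$, and $\|E\|\le c\rho$.*

*Proof.* By a rational affine map, identify $\Delta_K$ with a simplex in the Euclidean unit ball of $\mathbb R\times\mathbb R^k\times\mathbb C\times\mathbb C^k$ that has $0$ in its interior. Call the coordinates $(\beta,\lambda,z,\chi)$. Each is the restriction of a linear function on $\mathbb R^K$. Choose a rational $r\in(0,1/2]$ such that points whose coordinates all have modulus at most $r$ are interior.

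Compute an integer $C_Q\ge1$ such that, for $0<|\beta|\le1$, the polynomial $Q$ is $C_Q\beta^{-2d}$-Lipschitz in the maximum norm on $[-2/|\beta|,2/|\beta|]^k$. Set
$$\omega=\lambda/\beta,\qquad \delta=\frac{\beta^{2d}}{2C_Q},\qquad b=\frac{\delta\beta^4}4,$$
$$G=-1+\beta^{-2}\bigl(r^2-|z|^2-Q(\omega)^2\bigr)\prod_j|\chi_j|^2.$$
Consider the system
$$\beta'=0,\quad\lambda'=0,\quad z'=(i+bG)z,\quad \chi_j'=(i\omega_j-b)\chi_j+\frac{brz}{2-z}. \tag{6.1}$$
Let $h$ be this field multiplied by $\beta^2|2-z|^2$. Then $h$ is a polynomial divisible by $\beta$.

We first remove nonresonant frequencies. Fix $j$, and let $I$ be a set of positive integers at distance at least $\kappa>0$ from $\omega_j$. Put
$$\hat\chi_j=br\sum_{l\in I}\frac{(z/2)^l}{i(l-\omega_j)}.$$
Since $z/(2-z)=\sum_{l\ge1}(z/2)^l$, differentiation along (6.1) gives
$$(\chi_j-\hat\chi_j)'=(i\omega_j-b)(\chi_j-\hat\chi_j)+br\sum_{l\ge1,\ l\notin I}(z/2)^l+R_j, \tag{6.2}$$
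where
$$R_j=-b\hat\chi_j-b^2rG\sum_{l\in I}\frac{l\,(z/2)^l}{i(l-\omega_j)}.$$
If $|Q(\omega)|<1/2$, then $|G|\le3\beta^{-2}$, and so
$$|\hat\chi_j|\le\frac b{2\kappa},\qquad |R_j|\le\frac{7b^2}{2\beta^2\kappa}. \tag{6.3}$$

*Part 1.* The parameters $\beta$ and $\lambda$ converge exponentially fast. If $\beta\to0$ or $\int\rho\psi<\infty$, then $u'$ is integrable and we are done. Otherwise use the time $\tau=\int\rho\psi$. The curve $\bar u=u+\int_t^\infty E$ satisfies $d\bar u/d\tau=h(\bar u)+o(1)$. Every limit point of $u$ thus lies on a complete orbit of (6.1) in the simplex, with the limiting parameters and $\beta\ne0$. It suffices to show that $z=\chi=0$ on such an orbit.

If $|Q(\omega)|\ge1/2$, then $G\le-1$. If $|Q(\omega)|<1/2$, some $\omega_j$ is at distance at least $\delta$ from every positive integer, since otherwise rounding $\omega$ would give a zero of $Q$. For this $j$, take $I$ to be all positive integers. Integrating (6.2) from $-\infty$ and using (6.3), we get
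$$|\chi_j|\le\frac{4b}{\beta^2\delta}=\beta^2.$$
Hence $G\le-3/4$. In both cases, boundedness in backward time forces $z=0$ and then $\chi=0$.

*Part 2.* Let $Q(n_1,\dots,n_k)=0$ with all $n_j\ge1$. Take $\beta>0$ small and $\lambda_j=\beta n_j$. For each $j$, let $I$ omit only $n_j$, so that $\kappa=1$. Put
$$a_j=(\chi_j-\hat\chi_j)(z/|z|)^{-n_j},\qquad c_j=\tfrac12r(r/4)^{n_j}.$$
Since $(\arg z)'=1$, equation (6.2) gives
$$a_j'=b\bigl(-a_j+r(|z|/2)^{n_j}+O(\beta^2)\bigr).$$
Consider the compact set
$$U=\{(z,\chi):\ r/2\le|z|\le r,\ \ |\chi_j|\le r,\ \ \operatorname{Re}a_j\ge c_j\ \text{ for all }j\}.$$
For small $\beta$, the field points strictly inward at every constraint:

- If $\operatorname{Re}a_j=c_j$, then $\operatorname{Re}a_j'\ge b(c_j-O(\beta^2))>0$.
- If $|\chi_j|=r$, then $|\chi_j|'\le-br+br/3<0$.
- If $|z|=r$, then $G=-1$.
- If $|z|=r/2$, then $G>0$, because $|\chi_j|\ge c_j/2$ for all $j$ and $\beta^{-2}$ is large.

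The point with $z=3r/4$ and $a_j=2c_j$ is interior to $U$. Together with $(\beta,\lambda)$, it defines $u^0$. Let $\mathcal C$ be the product of $U$ with a small closed neighborhood of $(\beta,\lambda)$. On $\mathcal C$, the function $\psi$ is positive and the $z$ component of $h$ is nonzero. By compactness, the strict inequalities persist throughout this parameter neighborhood and under the addition of $E/\rho$, once $c$ is small. The bound on $\int\|E\|$ keeps the parameters in the neighborhood. So $u$ cannot leave $\mathcal C$. ∎

### 6.2. The reduction

We run this system on a fraction $q$ of the labels. That fraction decays very slowly unless the tag reports that $z$ is moving. In the power method the tag has mean zero, so the fraction always dies out.

**Theorem 6.2.** *There is an absolute constant $N_0$ with the following property. Fix $m\ge3$ and a rational $\alpha\in(1/(m-1),1)$. From $Q$ one can compute a surfer with rational data and at most $N_0$ states whose power method is globally convergent, such that:*

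1. *if $Q$ is not solvable, then $w(n)$ converges almost surely;*
2. *if $Q$ is solvable, then $w(n)$ fails to converge with positive probability.*

*Almost sure convergence is therefore undecidable on this class of surfers.*

*Proof.* **The surfer.** Use Section 4 with $L=\{\circ,1,\dots,K\}$ and $d_0=2$. Identify $\mathbb R^2$ with $\mathbb C$, and set $B(\circ)=0$ and $B(l)=z(e_l)$. Write $y=(1-q)e_\circ+qu$ with $u\in\Delta_K$.

Homogenize $h$ to a degree $J-K\ge1$ depending only on $k$ and $d$. Then
$$h(u)=\sum H(l_{K+1},\dots,l_J)\,u_{l_{K+1}}\cdots u_{l_J}$$
with rational vectors $H\in\mathbf 1^\perp$. Set $H=0$ when any argument is $\circ$.

Words consist of two tags $\iota,\iota'$ and $s=2J+2$ labels. The rule is the average of
$$\begin{aligned}\Phi_1&=\tfrac1K\textstyle\sum_{j\le K}e_{l_j}+\epsilon\,\mathbf 1_{\{l_j=j\text{ for all }j\le K\}}H(l_{K+1},\dots,l_J),\\ \Phi_2&=\tfrac12(e_{l_1}+e_{l_2})+\tfrac14\langle\iota,\iota'\rangle\,\mathbf 1_{\{l_2=\circ\}}(e_{l_1}-e_\circ),\\ \Phi_3&=e_\circ+\tfrac1s\bigl(1+\mu\,\mathbf 1_{\{\text{some }l_j=\circ\}}\bigr)\textstyle\sum_{j\le s}(e_{l_j}-e_\circ).\end{aligned}$$
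These are probability vectors for a small computable rational $\epsilon>0$ and any $0<\mu\le1/s$. Taking expectations,
$$3(f-y)=\epsilon q^J\psi(u)h(u)+\Bigl(\tfrac14|\sigma|^2q(1-q)+\mu(q-q^s)\Bigr)(u-e_\circ).$$

Choose a rational $\bar p$ slightly above $p^*$, and set
$$\eta=\frac{\bar p-g(\bar p)}{1-g(\bar p)},\qquad \mu=\frac{3\eta}{A(\bar p)}.$$
Both are rational and tend to zero as $\bar p\downarrow p^*$, so we can arrange $\mu\le1/s$. These choices give $g_\eta(\bar p)=\bar p$. They also make the term $\mu q$ cancel the loss from teleportation in (4.1).

**The power method.** The equation $g_\eta(p)=p$ is equivalent to $\varphi(p)=p$ in Lemma 4.2. Thus a two-sided orbit has $p_k=\bar p$ and $\sigma_k=0$. Let $q^*=\sup_kq_k$.

A copied label differs from $\circ$ with probability at most $q^*$. For a label drawn from $\Phi$, the tag term has mean zero. Without that term, the probability of a label other than $\circ$ is increasing in the indicators $\mathbf 1_{\{l_j\ne\circ\}}$. Its expectation is therefore at most $q^*+\mu(q^*-(q^*)^s)/3$. Since $p_k$ is constant, copying and replacement have the same probabilities as in Lemma 4.1. Hence
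$$\bar p\,q^*\le(\bar p-\eta)q^*+\tfrac13A(\bar p)\mu\bigl(q^*-(q^*)^s\bigr)=\bar p\,q^*-\eta\,(q^*)^s.$$
So $q^*=0$. All labels are $\circ$, all tags are uniform, and $M(x_k)$ is one fixed matrix. The only two-sided orbit is its stationary distribution $x^*$.

**The equations along the walk.** Concavity gives $(p-\bar p)(g_\eta(p)-p)\le-(\eta/\bar p)(p-\bar p)^2$. Fix $0<\theta<\min(1/2,\eta/\bar p)$. Along $Z$ we then have $p-\bar p=O(e^{-\theta t})$, and (4.1) becomes
$$\begin{aligned}q'&=\Psi+O(e^{-\theta t}),\qquad \Psi:=C_1|\sigma|^2q(1-q)-C_2q^s,\\ u'&=C_3q^{J-1}\psi(u)h(u)+O(e^{-\theta t}/q),\\ \sigma'&=-\sigma+C_4\bigl(C_3q^J\psi(u)z(h(u))+\Psi\,z(u)\bigr)+O(e^{-\theta t}).\end{aligned}\tag{6.4}$$
The constants are positive:
$$C_1=\frac{A(\bar p)}{12\bar p}\le1,\quad C_2=\frac\eta{\bar p}\le1,\quad C_3=\frac{\epsilon A(\bar p)}{3\bar p},\quad C_4=\frac{\alpha\bar p}2\le\frac12.$$
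In particular $q'\ge-q^2-O(e^{-\theta t})$. By comparison, if
$$q(t)\ge\frac1{2t} \tag{6.5}$$
holds at a sufficiently large time, then it holds at all later times.

**The unsolvable case.** Suppose that $q$ does not tend to zero. Then (6.5) eventually holds, so the error in $u'$ decays exponentially. By Lemma 6.1, $u$ converges to some $u_\infty$. Complete orbits in the limit set of $Z$ therefore satisfy
$$q'=\Psi,\qquad \sigma'=-\sigma+C_4z(u_\infty)\Psi.$$
Let $q^*$ and $\sigma^*$ be the maxima of $q$ and $|\sigma|$ on that set, and put $\Theta=C_2(q^*)^s\le1$. Integrating the second equation from $-\infty$ gives
$$\sigma^*\le\tfrac12\max\{(\sigma^*)^2/4,\ \Theta\}.$$
Since $\sigma^*\le\sqrt2$, this implies $\sigma^*\le\Theta/2$. At a point where $q=q^*$ we have $\Psi=0$, so $\Theta\le(\sigma^*)^2/4\le\Theta^2/16$. Thus $q^*=0$, a contradiction.

Consequently $q\to0$. For $x$ in the limit set, both $x$ and $\pi(x)$ carry only the label $\circ$, so $\pi(x)$ has uniform tags. By (2.4), so does $x$. Then $\pi(x)=x^*$ throughout the limit set, and (2.4) gives $x=x^*$. Hence $w(n)\to x^*$ almost surely.

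**The solvable case.** With positive probability the walker can remain idle for any prescribed time. It can also adopt any label, recall an idle state, and keep that label for any prescribed time. So for large $n_0$, some history of positive probability places $(p,q,u)$ within $O(1/n_0)$ of $(\bar p,1/2,u^0)$.

Given this history, the event in the second part of Lemma 2.1 has probability at least $1/2$. On that event, (6.4) holds for $t\ge t_0$ with constants independent of $n_0$. For large $n_0$, (6.5) also holds for all $t\ge t_0$. The error in $u'$ is then $O(te^{-\theta t})$, while $\rho=C_3q^{J-1}\ge C_3(2t)^{1-J}$. Increasing $n_0$ if necessary, Lemma 6.1 keeps $u$ in $\mathcal C$ forever.

Suppose that $Z$ converges on this event. Its limit must be $x^*$, so $q\to0$ and $\sigma\to0$. By (6.4) and (6.5), $q'/q\to0$ and $u'\to0$. Put
$$\tilde\sigma=\sigma/q^J,\qquad \Gamma=C_3C_4\,\psi(u)\,z(h(u)).$$
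The last equation of (6.4) gives
$$\tilde\sigma'=-\tilde\sigma+\Gamma+o(1)(1+|\tilde\sigma|).$$
Since $\Gamma$ is bounded and $\Gamma'\to0$, it follows that $\tilde\sigma-\Gamma\to0$. On $\mathcal C$, $|\Gamma|$ is bounded away from zero. So for some $c>0$ and all large $t$,
$$q'\ge c\,q^{2J+1}-C_2q^{2J+2}-O(e^{-\theta t})>0,$$
where the last step uses $q\to0$ and (6.5). A positive increasing function cannot tend to zero. Thus neither $Z$ nor $w(n)$ converges on this event.

Finally, the number of states depends only on $K$ and $J$, and hence only on the fixed $k$ and $d$. ∎

## 7. Discussion

For a given order $m\ge3$, all spacey random surfers with damping $\alpha$ converge almost surely exactly when $\alpha\le1/(m-1)$. Beyond this value, a unique stationary vector and a globally convergent power method do not guarantee that the walker has limiting frequencies. Every surfer is itself a spacey random walk, so Theorems 5.1 and 6.2 also apply to general walks of each order.

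We have not tried to minimize the number of states in either construction. The hypermatrices in Theorem 6.2 have zero entries, and in the solvable case we prove divergence only with positive probability. We leave open whether undecidability persists for positive hypermatrices, or under a promise that convergence has probability zero or one.
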